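# On the rate of consistency of bootstrap methods in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual exchangeably weighted bootstraps are known to be consistent for the mean of i.i.d. Hilbert-valued observations. The size of their error is studied here. For every law with a finite second moment, the mean squared Mallows distance between the bootstrap law and the true law of the normalized mean is bounded above and below through an explicit function of the principal component scores. The bounds match for the naive bootstrap, the Bayesian bootstrap and the wild bootstrap with multipliers having a fourth moment. They do so at every sample size $n\ge2$, up to constants independent of the law of the data and an additive term equal to the total variance divided by $n$. A necessary and sufficient condition for root-$n$ consistency of these methods follows. Under a bound on the kurtosis of the scores, they attain the minimax rate $\sum_j\lambda_j\min(1,j/n)$, where the $\lambda_j$ bound the covariance eigenvalues. A regression problem with a functional response serves as an illustration.

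*Keywords:* Bootstrap methods; Exchangeable weights; Hilbert spaces; Functional data; Mallows distance; Minimax rates

## 1. Introduction

Many procedures for functional data rest on the distribution of a sample mean in a separable Hilbert space. That distribution involves an unknown covariance operator, so it is commonly estimated by resampling. González-Rodríguez and Colubi (2017) justified this practice for a wide range of schemes. They embedded the Hilbert space in a space of bounded functions through a map with a continuous left inverse, and thereby transferred consistency theorems for empirical processes, such as those of Giné and Zinn (1990) and Præstgaard and Wellner (1993). The conclusions obtained in this way carry no information on the size of the error.

A natural measure of that error is the Mallows, or quadratic Wasserstein, distance. Bickel and Freedman (1981) bounded the error of the naive bootstrap by the distance between the empirical and the population laws; see also Samworth and Johnson (2004). For Gaussian data of infinite rank, this bound decays more slowly than any power of the sample size. Other quantitative results concern probabilities of balls (Zhilova, 2020; Chakraborty and Das, 2026; Naumov et al., 2026) and do not control the whole law.

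For the central limit theorem in finite dimension, Wasserstein rates were obtained by Rio (2009), Zhai (2018) and Bonis (2020, 2024). Ruan (2026) considers coordinatewise bounds. Fang et al. (2026) prove sharp fourth-moment bounds, including a dimension-free one valid in Hilbert spaces. They also conjecture a direction-by-direction trade-off between a central limit bound and the trivial bound. The minimum in (1) below expresses a trade-off of that kind.

The order of the bootstrap error will be found here for each individual law, assuming only a finite second moment. Both the upper and the lower bound hold for all square integrable exchangeable weights, and they match, up to the parametric term, for the most common schemes. No such two-sided result seems to be available. Almost sure consistency will be recovered as a corollary, under conditions on the weights that cannot be weakened.

The upper bound builds on the version of Stein's method due to Bonis (2020), which in turn relies on Otto and Villani (2000) and Ledoux et al. (2015). Two devices are added to deal with an arbitrary spectrum. The jumps are truncated in the order of the eigenvalues, and the transport cost varies along the interpolation.

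Section 2 contains the statements. They are applied in Section 3 to a test in a linear model with a functional response. The proofs are given in Section 4, which ends with two examples in $L_2$. Section 5 discusses the scope of the results.

## 2. Bootstrap rates in separable Hilbert spaces

Let $\mathcal H$ be a real separable Hilbert space, and let $X,X_1,X_2,\dots$ be i.i.d. $\mathcal H$-valued random elements with total variance
$$v=E\|X-EX\|^2\in(0,\infty).$$
Denote by $\Sigma$ the covariance operator, by $\lambda_1\ge\lambda_2\ge\cdots$ its positive eigenvalues, and by $e_1,e_2,\dots$ corresponding orthonormal eigenvectors. The scores are $\xi_j=\langle X-EX,e_j\rangle$, and $\gamma$ is the centred Gaussian law with covariance $\Sigma$. The law of $X$ will enter through
$$\psi(t)=\sum_j E\left[\xi_j^2\,\min\Big(1,\ t\sum_k\frac{\xi_k^2}{\lambda_j+\lambda_k}\Big)\right],\qquad t\ge0. \tag{1}$$
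By dominated convergence, $\psi(t)\to0$ as $t\to0$.

Let $n\ge2$, and let $w=(w_1,\dots,w_n)$ be an exchangeable real random vector independent of the sample. Put
$$S_n=\frac1{\sqrt n}\sum_{i=1}^n(X_i-EX),\qquad S_n^*=\sum_{i=1}^n w_i(X_i-\bar X_n).$$
Subtracting their average from the weights does not alter $S_n^*$, so it is always assumed that $\sum_iw_i=0$. Let $R^2=\sum_iw_i^2$. Except in Corollary 2, it is also assumed that $ER^2<\infty$. The weights will enter through
$$\tau=E(R-1)^2+E\min\Big(1,\sum_iw_i^4\Big).$$

The Mallows distance $d_2$ between two laws is the infimum of $(E\|Y-Y'\|^2)^{1/2}$ over their couplings $(Y,Y')$. Writing $\mathcal L^*$ and $E^*$ for law and expectation given the sample, the bootstrap error is
$$\Delta_n=E\,d_2^2\big(\mathcal L^*(S_n^*),\mathcal L(S_n)\big).$$
Throughout, $C$ is a universal constant whose value may change from line to line.

**Theorem 1.** *In the above setting:*

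*(a) $\Delta_n\le C\,(\psi(\tau)+\tau v)$.*

*(b) $\Delta_n+v/n\ge\psi(1/n)/2000$. The term $v/n$ can be omitted if $\psi(1/n)\ge16v/n$.*

*(c) If $\tau\le A/n$ for some $A\ge1$, then*
$$\frac1{2000}\,\psi(1/n)\ \le\ \Delta_n+\frac vn\ \le\ CA\,\psi(1/n).$$

*All three statements remain true if $\mathcal L(S_n)$ is replaced by $\gamma$ in the definition of $\Delta_n$.*

The quantity $\tau$ is easily bounded for the usual schemes.

**Proposition 1.**

*(a) Let $c\in\mathbb R^m$ be a unit vector, let $J_1,\dots,J_m$ be i.i.d. uniform on $\{1,\dots,n\}$, and let $w_k=\sum_ic_i(1_{\{J_i=k\}}-1/n)$. Then $\tau\le\sum_ic_i^4+6/n$. In particular, $\tau\le1/m+6/n$ for the bootstrap with resample size $m$, and $\tau\le7/n$ for the naive bootstrap.*

*(b) For the wild bootstrap, $w_i=(\zeta_i-\bar\zeta)/\sqrt n$ with i.i.d. $\zeta_i$ of mean $0$ and variance $1$, one has $\tau\to0$ and $\tau\le CE\zeta_1^4/n$.*

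*(c) For the Bayesian bootstrap, $w_i=\sqrt n(D_i-1/n)$ with $(D_i)$ uniform on the simplex, one has $\tau\le C/n$.*

*(d) For the delete-$h$ jackknife with $0<h<n$, normalized so that $R=1$, one has $\tau\le1/\min(h,n-h)$.*

For a fixed law, Theorem 1 gives the exact rate. The symbol $\asymp$ means that the ratio of the two sides is eventually bounded away from $0$ and $\infty$.

**Corollary 1.** *Consider a sequence of weight vectors with $\tau=O(1/n)$.*

*(a) Unless $X$ is uniformly distributed on two points, $\Delta_n\asymp\psi(1/n)$.*

*(b) $\Delta_n=O(1/n)$ if and only if*
$$\Gamma:=\sum_{j,k}\frac{E(\xi_j^2\xi_k^2)}{\lambda_j+\lambda_k}<\infty .$$

Under a kurtosis condition, the rate depends on the eigenvalues only. Let
$$\rho_n=\sum_j\lambda_j\min(1,j/n).$$

**Theorem 2.**

*(a) For every law, $\psi(1/n)\ge\rho_n/16$. If $E\xi_j^4\le K\lambda_j^2$ for all $j$, then $\psi(1/n)\le2K\rho_n$.*

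*(b) Let $\mathcal H$ be infinite-dimensional, let $K\ge3$, and let $(\lambda_j)$ be any positive, nonincreasing, summable sequence. Let $\mathcal P$ be the class of laws whose $j$th eigenvalue is at most $\lambda_j$ for all $j$ and whose scores have kurtosis at most $K$. Then every estimator $\hat\mu=\hat\mu(X_1,\dots,X_n)$ of $\mathcal L(S_n)$ satisfies*
$$\sup_{\mathcal P}E\,d_2^2(\hat\mu,\mathcal L(S_n))\ge\rho_n/C,$$
*whereas $\sup_{\mathcal P}\Delta_n\le CAK\rho_n$ if $\tau\le A/n$ with $A\ge1$.*

If $\lambda_j\asymp j^{-r}$, then $\rho_n$ has order $n^{1-r}$ for $1<r<2$, order $(\log n)/n$ for $r=2$, and order $1/n$ for $r>2$.

Almost sure consistency is also a consequence of Theorem 1.

**Corollary 2.** *For a sequence of exchangeable weight vectors, the following are equivalent.*

*(i) $R\to1$ and $\max_i|w_i|\to0$ in probability.*

*(ii) For every $\mathcal H$ and every $X$ with a finite second moment, $\mathcal L^*(S_n^*)\to\gamma$ weakly, almost surely.*

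*If $\tau\to0$, the almost sure convergence holds in $d_2$.*

Conditions of type (i) are familiar on the real line (Mason and Newton, 1992; Janssen and Pauls, 2003). After centring and scaling they are implied by those of Præstgaard and Wellner (1993), and they involve neither positivity nor an $L_{2,1}$ bound.

The argument behind Theorem 1(a) also yields a rate in the central limit theorem. For $x\in\mathcal H$ with coordinates $x_j=\langle x,e_j\rangle$, let
$$Q_j(x)=\sum_k\frac{x_k^2}{\lambda_j+\lambda_k},\qquad \beta(x)=\sum_jx_j^2\min(1,Q_j(x)),$$
so that $E\beta(t(X-EX))=t^2\psi(t^2)$ for real $t$.

**Theorem 3.** *If $Y_1,\dots,Y_n$ are independent centred random elements whose covariance operators add up to $\Sigma$, then*
$$d_2^2\Big(\mathcal L\Big(\sum_iY_i\Big),\gamma\Big)\le C\sum_iE\beta(Y_i).$$
*In particular, $d_2^2\big(\mathcal L(\sum_ic_i(X_i-EX)),\gamma\big)\le C\psi(\sum_ic_i^4)$ for every unit vector $c$.*

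## 3. A bootstrap test in a functional regression model

Consider the model
$$Y_i=\sum_{l=1}^pu_{il}\theta_l+X_i,\qquad i=1,\dots,n,$$
where $\theta_l\in\mathcal H$, $EX=0$ and $2\le p<n$. The scalar design matrix $(u_{il})$ is fixed, has full rank, and has a constant first column. The hypothesis of interest is $H_0:\theta_p=0$.

Let $c$ be the component of the last column orthogonal to the other columns, scaled to unit length. The statistic $T_n=\sum_ic_iY_i$ is proportional to the least squares estimator of $\theta_p$, and it equals $\sum_ic_iX_i$ under $H_0$. Its residual bootstrap version is $T_n^*=\sum_ic_i\hat X_{J_i}$, where the $\hat X_i$ are the least squares residuals and the $J_i$ are i.i.d. uniform on $\{1,\dots,n\}$.

**Theorem 4.** *Whether or not $H_0$ holds,*
$$E\,d_2^2\Big(\mathcal L^*(T_n^*),\mathcal L\Big(\sum_ic_iX_i\Big)\Big)\le C\psi\Big(\sum_ic_i^4\Big)+\frac{2(p-1)v}n .$$

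*Proof.* As in Freedman (1981), the residuals are first replaced by the centred errors. The vector $(X_i-\bar X_n-\hat X_i)_i$ is the image of $(X_i)_i$ under an orthogonal projection matrix of rank $p-1$, and its entries add up to zero. Hence
$$E\Big\|T_n^*-\sum_ic_i(X_{J_i}-\bar X_n)\Big\|^2=\frac{(p-1)v}n .$$
The sum inside the norm is $S_n^*$ for the weights of Proposition 1(a). With $t=\sum_ic_i^4\in[1/n,1]$, these weights satisfy $\tau\le7t$. By Theorem 1(a) and Lemma 1(a) below, $E\,d_2^2(\mathcal L^*(S_n^*),\gamma)\le C\psi(t)$. Theorem 3 and the triangle inequality complete the proof. ∎

The test rejects for large $\|T_n\|$. Let $q^*$ be the bootstrap quantile function of $\|T_n^*\|$, and let $q$ be the null quantile function of $\|T_n\|$. Since the norm is 1-Lipschitz, Theorem 4 also bounds $E\int_0^1(q^*-q)^2$, the mean integrated squared error of the critical values.

## 4. Technical results and proofs

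It may be assumed that $EX=0$ and, except in the proof of Theorem 2(b), that $(e_j)$ is a basis of $\mathcal H$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$.

### 4.1. Supporting results

The following standard facts will be used.

- The function $d_2^2(\cdot,\gamma)$ is convex under mixtures.
- For a standard Gaussian vector $Z$ and smooth $g$, $\operatorname{Var}g(Z)\le E|\nabla g(Z)|^2$ (Poincaré inequality).
- If two laws on $\mathbb R^d$ have finite second moments and the first has a density, then their optimal quadratic coupling is unique and is induced by the gradient of a convex function (Brenier's theorem; Villani, 2003, Theorem 2.12).

**Lemma 1.**

*(a) $\psi$ is nondecreasing, concave and bounded by $v$. Moreover, $\psi(At)\le A\psi(t)$ for $A\ge1$, and $\psi(t)\ge tv/2$ for $t\le1$.*

*(b) $\beta(x+x')\le16(\beta(x)+\beta(x'))$.*

*(c) There are self-adjoint operators $A(x)$, measurable in $x$, with $\|A(x)\|_{HS}\le1$, such that $\omega(x)=\langle x,A(x)x\rangle$ satisfies*
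$$\omega(x)\ge\beta(x)/4,\qquad \|A(x)x\|^2\le\omega(x),\qquad\|A(x)\Sigma^{1/2}\|_{HS}^2\le\omega(x).$$

*Proof.* (a) Only the last assertion needs an argument. The inequality $u\min(1,u/2)\ge u-1/2$, with $u=\xi_j^2/\lambda_j$, gives $\psi(1)\ge v/2$. Concavity then gives the claim.

(b) Write $x=y+z$, where $y$ keeps the coordinates $j$ with $Q_j(x)\le1$. These form an initial segment, because $Q_j(x)$ is nondecreasing in $j$. For every such $j$, $\sum_{k\le j}x_k^2/\lambda_k\le2Q_j(x)\le2$. Hence $\sum_ky_k^2/\lambda_k\le2$, and $Q_k(y)\le2$ for all $k$.

Put $N(y)=\sum_jy_j^2Q_j(y)$. Since $\beta(x)=N(y)+\|z\|^2+\sum_kz_k^2Q_k(y)$,
$$N(y)+\|z\|^2\le\beta(x)\le N(y)+3\|z\|^2. \tag{2}$$
Decompose $x'=y'+z'$ in the same way. The kernel $(\lambda_j+\lambda_k)^{-1}=\int_0^\infty e^{-t\lambda_j}e^{-t\lambda_k}dt$ is positive semidefinite, so $\sum_jy_j^2Q_j(y')\le(N(y)+N(y'))/2$. Therefore
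$$\sum_jx_j^2\min(1,Q_j(x'))\le\|z\|^2+\sum_jy_j^2Q_j(y')+\sum_kz_k'^2Q_k(y)\le\beta(x)+2\beta(x').$$
The same holds with $x$ and $x'$ interchanged. The claim follows from
$$\beta(x+x')\le4\sum_j(x_j^2+x_j'^2)\big[\min(1,Q_j(x))+\min(1,Q_j(x'))\big].$$

(c) The operator will satisfy $\omega(x)=\max(N(y),\|z\|^2)$, which is at least $\beta(x)/4$ by (2).

If $N(y)\ge\|z\|^2$, let $A$ have entries $y_jy_k/(\lambda_j+\lambda_k)$. It is positive semidefinite with trace at most $1$. Moreover, $\langle x,Ax\rangle=N(y)$, $\|Ax\|^2=\sum_jy_j^2Q_j(y)^2\le N(y)$ and $\|A\Sigma^{1/2}\|_{HS}^2=N(y)/2$.

Otherwise, let $m$ be the first index with $Q_m(x)>1$, so that $\|\Sigma^{1/2}z\|^2\le\lambda_m\|z\|^2$. Put
$$g=\frac{z}{\|z\|^2}\ \text{ if }\|z\|^2>\lambda_m,\qquad g=\frac{(\Sigma+\lambda_mI)^{-1}x}{Q_m(x)}\ \text{ if }\|z\|^2\le\lambda_m .$$
In the second case $\|\Sigma^{1/2}g\|^2+\lambda_m\|g\|^2=1/Q_m(x)\le1$. Thus, in both cases,
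$$\langle g,x\rangle=1,\qquad\|\Sigma^{1/2}g\|\le1,\qquad\|g\|\max(\|z\|,\sqrt{\lambda_m})\le1 .$$
Then $A=(g\otimes z+z\otimes g)/2$ satisfies $\|A\|_{HS}\le1$, $\langle x,Ax\rangle=\|z\|^2$, $\|Ax\|\le\|z\|$ and $\|A\Sigma^{1/2}\|_{HS}\le\|z\|$. ∎

The lower bounds use the fact that $d_2$ controls second moments (cf. Gelbrich, 1990), in the following form.

**Lemma 2.** *Let $\mu_1,\mu_2$ be laws with trace class second moment operators $M_1,M_2$, and let $U$ be bounded and self-adjoint. Then*
$$\operatorname{tr}U(M_1-M_2)\le d_2(\mu_1,\mu_2)\Big(\sqrt{\operatorname{tr}U^2M_1}+\sqrt{\operatorname{tr}U^2M_2}\Big).$$

*Proof.* For any coupling $(Y_1,Y_2)$, the left side equals $E\langle Y_1-Y_2,U(Y_1+Y_2)\rangle$. Apply the Cauchy–Schwarz inequality. ∎

### 4.2. A conditional Gaussian approximation

Let $W$ be a random element of $\mathcal H$, and let $\nu$ be a random measure on $\mathcal H$ whose mass is bounded by a constant. Both are functions of two independent random elements. The first of these is called the data and may be absent; $E^*$ and $\mathcal L^*$ are taken with the data fixed. Put $\bar\nu=E\nu$, and consider the following conditions.

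- **(J1)** $\int x\,\nu(dx)=-W$.
- **(J2)** For every value of the data, $E^*\int[F(W+x)-F(W)]\,\nu(dx)=0$ for all continuous $F$ of at most quadratic growth.
- **(J3)** $\bar\nu$ is symmetric and $\int x\otimes x\,\bar\nu(dx)=2\Sigma$.
- **(J4)** $\operatorname{Var}(\int g\,d\nu)\le2\int g^2d\bar\nu$ for all $g\in L_2(\bar\nu)$.

**Proposition 2.** *Under (J1)–(J4), $E\,d_2^2(\mathcal L^*(W),\gamma)\le C\int\beta\,d\bar\nu$.*

*Proof.* **Step 1: reduction.** By (J1) and (J3), $E\|W\|^2<\infty$. Projection onto the span of $e_1,\dots,e_d$ preserves the hypotheses and does not increase $\beta$. It changes $W$, and an element with law $\gamma$, by amounts tending to zero in mean square as $d$ grows. It is therefore enough to treat $\mathcal H=\mathbb R^d$.

Divide the $j$th coordinate by $\sqrt{\lambda_j}$, keeping the notation $W,\nu,\bar\nu$. The target becomes $N(0,I)$, and $\int x_jx_k\,d\bar\nu=2\delta_{jk}$.

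For $b\ge0$, let $\ell_b=4^{-b}\lambda_1$ and $I_b=\{j:\ell_b/4<\lambda_j\le\ell_b\}$. Write $b(j)$ for the index of the block containing $j$. Let $x_{(b)}$ be the projection of $x$ on the coordinates in $I_b$, and put
$$x_{<b}=\sum_{a<b}x_{(a)},\qquad q_b=q_b(x)=|x_{<b}|^2+|x_{(b)}|^2,$$
$$\Phi_b=\ell_b\int|x_{(b)}|^2\min(1,q_b)\,d\bar\nu,\qquad\Phi=\sum_b\Phi_b .$$
If $b(k)\le b(j)$, then $\lambda_j+\lambda_k\le5\lambda_k$. So $q_{b(j)}$ is at most five times the original $Q_j$, and $\Phi$ is at most $20$ times the original $\int\beta\,d\bar\nu$.

The original cost is dominated by $\sum_b\ell_b|x_{(b)}-x'_{(b)}|^2$. It suffices to bound the expected optimal value of this new cost by $C\Phi$. The new problem is invariant under rotations within blocks. Hence it may be assumed that
$$\int x_jx_k\min(1,q_b)\,d\bar\nu=r_j^2\delta_{jk}\qquad(j,k\in I_b), \tag{3}$$
where $r_j>0$ because $\int x_j^2d\bar\nu=2$ and $q_b\ge x_j^2$. Thus $\Phi_b=\ell_b\sum_{j\in I_b}r_j^2$.

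**Step 2: interpolation with a variable cost.** For $0<s\le1$, define
$$D_j(s)=\min\Big(1,\frac{r_j^2}{s^2}\Big),\qquad p_j(s)=\frac12+\frac{D_j(s)}{4r_j},\qquad L_j(s)=\ell_{b(j)}\Big(1+\int_0^sp_j\Big),$$
and let $L_j(0)=\ell_{b(j)}$. Since $\int_0^\infty\min(1,r^2/s^2)\,ds=2r$, one has $L_j\le2\ell_{b(j)}$. Put $|x|_s^2=\sum_jL_j(s)x_j^2$.

Fix the data. Let $Z$ be an independent standard Gaussian vector, over which $E^*$ also integrates. Put
$$\bar s=\sqrt{1-s^2},\qquad\sigma=s/\bar s,\qquad Y_s=\bar sW+sZ .$$
Let $\mathcal K(s)$ be the optimal transport cost between $\mathcal L^*(Y_s)$ and $N(0,I)$ for $|x-x'|_s^2$. By the triangle inequality, $\mathcal K$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Also $\mathcal K(1)=0$. The quantity to be bounded is $E\mathcal K(0)$.

Fix $s\in(0,1)$ at which $\mathcal K$ is differentiable. The vector $Y_s$ has a positive density. Brenier's theorem, applied to the norm $|\cdot|_s$, gives a unique optimal map $T$ and a finite function $f$ such that $|x|_s^2-f(x)$ is convex and
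$$\partial_jf(x)=2L_j(s)(x-T(x))_j\quad\text{a.e.}$$
With $f^c(x')=\inf_x\{|x-x'|_s^2-f(x)\}$, one has $f(x)+f^c(T(x))=|x-T(x)|_s^2$ a.e.

The map $T$ has at most linear growth. Indeed, suppose $T(x)\neq0$, and consider the $|\cdot|_s$-ball of radius $1/2$ about $x+T(x)/|T(x)|_s$. By monotonicity, $|T(x')|_s\ge|T(x)|_s/3$ for almost every $x'$ in this ball. The ball has $\mathcal L^*(Y_s)$-mass at least $\exp(-C'(1+|x|^2))$, with $C'$ independent of $x$. Comparison with the Gaussian tail of $T(Y_s)$ proves the claim. Thus $\nabla f$ has linear growth, which justifies the differentiations and integrations below.

Let $s'>s$, and let $(Y',G')$ be an optimal coupling at time $s'$. Since $|Y'-G'|_s^2\ge f(Y')+f^c(G')$,
$$\mathcal K(s')-\mathcal K(s)\ge\sum_j(L_j(s')-L_j(s))E^*(Y'-G')_j^2+E^*f(Y_{s'})-E^*f(Y_s).$$
As $s'\downarrow s$, these couplings are tight with uniformly integrable squares, and every limit point is optimal at time $s$. By uniqueness, $E^*(Y'-G')_j^2$ tends to $m_j^2:=E^*(Y_s-T(Y_s))_j^2$. Consequently
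$$-\mathcal K'(s)\le E^*\langle\nabla f(Y_s),\sigma W-Z\rangle-\sum_jL_j'(s)m_j^2. \tag{4}$$

**Step 3: use of the jumps.** Split $x=y+z$, where $y=\sum_bx_{(b)}1_{\{q_b\le s^2\}}$. For $0\le u\le1$, put
$$h_{b,u}=y_{<b}+uy_{(b)},\qquad\text{so that}\quad|h_{b,u}|^2\le\min(q_b,s^2).$$
The function $F(x)=E^*f(\bar sx+sZ)$ is smooth, and $\bar s^2|x|_s^2-F(x)$ is convex. Move from $W$ to $W+y$ one block at a time, and use this convexity for the remaining step $z$. Since $h_{b,u}=y$ for the discarded blocks, the result is
$$F(W+x)-F(W)\le\sum_b\int_0^1\langle x_{(b)},\nabla F(W+h_{b,u})\rangle\,du+\bar s^2|z|_s^2. \tag{5}$$

Let $M(h)=\exp\big(\langle h,Z\rangle/\sigma-|h|^2/(2\sigma^2)\big)$. A shift of the Gaussian variable gives
$$\nabla F(x+h)=\bar s\,E^*[\nabla f(\bar sx+sZ)M(h)].$$
Integrate (5) against $E^*\int d\nu$, apply (J2) and (J1), and multiply by $\sigma/\bar s$. This yields
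$$E^*\langle\nabla f(Y_s),\sigma W-Z\rangle\le E^*\langle\nabla f(Y_s),V\rangle+sE^*\!\int|z|_s^2\,d\nu,$$
where
$$V_j=\sigma\int x_j\int_0^1\big(M(h_{b(j),u})-1\big)\,du\,\nu(dx)-Z_j .$$
Insert this in (4). The $j$th coordinate contributes, apart from the term in $z$, at most
$$2L_jm_j(E^*V_j^2)^{1/2}-L_j'm_j^2\le\frac{L_j^2}{L_j'}E^*V_j^2\le\frac{4\ell_{b(j)}}{p_j}E^*V_j^2 .$$
Now integrate over $s$ and over the data. Since $\int_0^12s1_{\{q>s^2\}}ds=\min(1,q)$,
$$E\mathcal K(0)\le\Phi+4\sum_j\ell_{b(j)}\int_0^1\frac{EV_j^2}{p_j}\,ds. \tag{6}$$

**Step 4: the fluctuation of $V$.** Let $\bar V_j=E(V_j\mid Z)$, which is $V_j$ with $\bar\nu$ in place of $\nu$. Then $EV_j^2=E(V_j-\bar V_j)^2+E\bar V_j^2$. For $|h|\le s\le\sigma$,
$$E(M(h)-1)^2=e^{|h|^2/\sigma^2}-1\le2|h|^2/\sigma^2 .$$
Applying (J4) for fixed $Z$ gives
$$E(V_j-\bar V_j)^2\le4\int x_j^2\min(1,q_{b(j)})\,d\bar\nu=4r_j^2 .$$
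As $p_j\ge1/2$, these terms contribute at most $32\Phi$ to (6).

**Step 5: the mean of $V$.** Let $j\in I_b$. From $\int x_jx_k\,d\bar\nu=2\delta_{jk}$ it follows that $\bar V_j=\int_0^1B_{j,u}\,du$, where
$$B_{j,u}=\int x_j\big[\sigma(M(h_{b,u})-1)-\langle x_{<b}+ux_{(b)},Z\rangle\big]\,\bar\nu(dx).$$
This variable is centred. Fix $b$, $u$ and $s$, and put $u_a=1$ for $a<b$ and $u_b=u$.

For $a\le b$, the conditional expectation of $B_{j,u}$ given $Z_{(0)},\dots,Z_{(a)}$ is obtained by replacing $(b,u)$ with $(a,u_a)$ inside the brackets. Its derivative with respect to $Z_k$, for $k\in I_a$, is
$$u_a\int x_jx_k\big[1_{\{q_a\le s^2\}}M(h_{a,u_a})-1\big]\,d\bar\nu=u_a\int x_jx_k\,\Xi_a\,d\bar\nu .$$
Here the symmetry of $\bar\nu$ has been used, and
$$\Xi_a=\tfrac12\,1_{\{q_a\le s^2\}}\big(M(h_{a,u_a})+M(-h_{a,u_a})\big)-1 .$$
Orthogonality of martingale differences and the Poincaré inequality in each block give
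$$EB_{j,u}^2\le\sum_{a\le b}\sum_{k\in I_a}E\Big(\int x_jx_k\,\Xi_a\,d\bar\nu\Big)^2. \tag{7}$$

Put $\eta_a=\min(1,q_a/s^2)$. For fixed $x$, $E\,\Xi_a^2$ equals $1$ if $q_a>s^2$, and it equals $\cosh(|h_{a,u_a}|^2/\sigma^2)-1$ otherwise. Therefore
$$E\,\Xi_a^2\le\eta_a^2\le\eta_a\eta_b. \tag{8}$$

For any block $I_a$ and $k\in I_a$, let $\phi_k(x)=x_k\sqrt{\eta_a}/(2\sqrt{D_k})$. For real $t_k$,
$$\int\Big(\sum_{k\in I_a}t_k\phi_k\Big)^2d\bar\nu\le\sum_{k\in I_a}t_k^2 .$$
To see this, split the sum according to whether $r_k\le s$, at the price of a factor $2$. For $r_k\le s$, use (3) and $\eta_a\le\min(1,q_a)/s^2$. For $r_k>s$, use $\eta_a\le1$ and $\int x_jx_k\,d\bar\nu=2\delta_{jk}$. By duality,
$$\sum_{k\in I_a}\Big(\int\phi_kg\,d\bar\nu\Big)^2\le\int g^2d\bar\nu,\qquad\text{and also}\quad\int\phi_k^2\,d\bar\nu\le1. \tag{9}$$

With the convention $0/0=0$, define
$$H_{jk}=E\Big(\int\phi_j\phi_k\frac{\Xi_a}{\sqrt{\eta_a\eta_b}}\,d\bar\nu\Big)^2,\qquad j\in I_b,\ k\in I_a .$$
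By (8) and (9), every row sum and every column sum of this $I_b\times I_a$ matrix is at most $1$. The summand in (7) is $16D_jD_kH_{jk}$, and $D_j/p_j\le4r_j$.

Let $\vartheta=2^{a-b}$. Distinguishing the cases $r_k\le\vartheta r_j$ and $r_k>\vartheta r_j$ shows that
$$r_jD_k\le r_j\min(1,\vartheta^2r_j^2/s^2)+\vartheta^{-1}r_kD_k .$$
Hence
$$\sum_{j\in I_b}\frac{EB_{j,u}^2}{p_j}\le64\sum_{a\le b}\Big[\sum_{j\in I_b}r_j\min\Big(1,\frac{\vartheta^2r_j^2}{s^2}\Big)+\vartheta^{-1}\sum_{k\in I_a}r_kD_k\Big].$$
The right side does not depend on $u$, so it also bounds $\sum_{j\in I_b}E\bar V_j^2/p_j$. Integrating over $s$ and using $\ell_b=\vartheta^2\ell_a$,
$$\sum_j\ell_{b(j)}\int_0^1\frac{E\bar V_j^2}{p_j}\,ds\le128\sum_b\sum_{a\le b}2^{a-b}(\Phi_a+\Phi_b)\le512\,\Phi .$$
Together with (6) and Step 4, this gives $E\mathcal K(0)\le2081\,\Phi$. ∎

### 4.3. Proofs of Theorems 1 and 3

*Proof of Theorem 3.* Take no data, $W=\sum_iY_i$ and $\nu=\sum_i\mathcal L(Y_i'-Y_i\mid Y_i)$, where the $Y_i'$ are independent copies. Conditions (J1) and (J3) are immediate. Condition (J2) holds because $W+Y_i'-Y_i$ has the law of $W$. Condition (J4) follows from independence and Jensen's inequality. By Lemma 1(b), $\int\beta\,d\bar\nu\le32\sum_iE\beta(Y_i)$, and Proposition 2 gives the first bound. The second follows from it, since $\sum_ic_i^2\psi(c_i^2)\le\psi(\sum_ic_i^4)$ by concavity. ∎

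*Proof of Theorem 1(a).* First fix a unit vector $\alpha\in\mathbb R^n$ with $\sum_i\alpha_i=0$. Let the sample be the data, and let $\pi$ be an independent uniform permutation. Following the transposition coupling of Stein (1986), put
$$W=\sum_i\alpha_iX_{\pi(i)},\qquad\nu=\frac1n\sum_{i<k}\delta_{G_{ik}},\qquad G_{ik}=-(\alpha_i-\alpha_k)(X_{\pi(i)}-X_{\pi(k)}).$$
The identity $\sum_{i<k}(\alpha_i-\alpha_k)(x_i-x_k)=n\sum_i\alpha_ix_i$ gives (J1). Adding $G_{ik}$ to $W$ amounts to composing $\pi$ with a transposition, which gives (J2).

Unconditionally, the $X_{\pi(i)}$ are i.i.d. Together with $\sum_{i<k}(\alpha_i-\alpha_k)^2=n$, this gives (J3). Terms $G_{ik}$ with disjoint index pairs are independent, and each pair meets fewer than $2n$ pairs. Thus
$$\operatorname{Var}\Big(\int g\,d\nu\Big)\le\frac{2n}{n^2}\sum_{i<k}Eg(G_{ik})^2=2\int g^2d\bar\nu,$$
which is (J4).

By Lemma 1 and $(\alpha_i-\alpha_k)^2\le4\max(\alpha_i^2,\alpha_k^2)$,
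$$E\beta(G_{ik})\le512\big[\alpha_i^2\psi(\alpha_i^2)+\alpha_k^2\psi(\alpha_k^2)\big].$$
Proposition 2 and concavity now give
$$E\,d_2^2(\mathcal L^*(W),\gamma)\le C\psi\Big(\sum_i\alpha_i^4\Big). \tag{10}$$

For random weights write $w=R\alpha$, with $\alpha$ a fixed centred unit vector when $R=0$. By exchangeability, $\mathcal L^*(S_n^*)$ is the mixture over $w$ of the laws $\mathcal L^*(RW)$. Since $E\|W\|^2=v$ for each $\alpha$, convexity of $d_2^2$ and (10) yield
$$E\,d_2^2(\mathcal L^*(S_n^*),\gamma)\le2vE(R-1)^2+C\psi\Big(E\sum_i\alpha_i^4\Big).$$
If $R\ge1/2$, then $\sum_i\alpha_i^4\le16\min(1,\sum_iw_i^4)$. Otherwise $\sum_i\alpha_i^4\le1\le4(R-1)^2$. Hence
$$1/n\le E\sum_i\alpha_i^4\le16\tau .$$
This proves (a) for the target $\gamma$. By Theorem 3, $d_2^2(\mathcal L(S_n),\gamma)\le C\psi(1/n)\le16C\psi(\tau)$, which settles the other target. ∎

*Proof of Theorem 1(b) and (c).* The only property of the target used in (b) is that its second moment operator is $\Sigma$. Let $\kappa=ER^2$. Exchangeability and centring give $Ew_i^2=\kappa/n$ and $Ew_iw_k=-\kappa/(n(n-1))$ for $i\ne k$. Therefore
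$$E^*(S_n^*\otimes S_n^*)=\kappa\hat\Sigma,\qquad\hat\Sigma=\frac1n\sum_iX_i\otimes X_i-\frac1{n(n-1)}\sum_{i\ne k}X_i\otimes X_k. \tag{11}$$
Here $\hat\Sigma$ is the unbiased sample covariance, so $\hat\Sigma\preceq\frac2n\sum_iX_i\otimes X_i$.

If $\psi(1/n)<16v/n$, there is nothing to prove. If $\kappa<1/4$, then $\sqrt{\Delta_n}\ge\sqrt v-\sqrt{\kappa v}$, whence $\Delta_n\ge v/4\ge\psi(1/n)/4$. Assume that neither case occurs.

With the notation of Lemma 1(c), let
$$A_i=A(X_i/\sqrt n),\qquad\bar A=EA_1,\qquad U=\sum_i(A_i-\bar A),\qquad\Omega=nE\omega(X/\sqrt n).$$
Then $\Omega\ge\psi(1/n)/4\ge4v/n$, and
$$E\langle X_1,A_1X_1\rangle=\Omega,\qquad E\|A_1X_1\|^2\le\Omega,\qquad\|\bar A\Sigma^{1/2}\|_{HS}^2\le E\|A_1\Sigma^{1/2}\|_{HS}^2\le\Omega/n .$$
For $i\ne k$ and every $l$, $E\langle X_i,(A_l-\bar A)X_k\rangle=0$, because one of $i,k$ differs from $l$. Thus
$$E\operatorname{tr}U(\kappa\hat\Sigma-\Sigma)=\kappa(\Omega-\operatorname{tr}\bar A\Sigma)\ge\kappa\big(\Omega-\sqrt{v\Omega/n}\big)\ge\kappa\Omega/2 .$$
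By independence, $E\operatorname{tr}U^2\Sigma\le\Omega$ and
$$E\operatorname{tr}U^2\hat\Sigma\le2E\|UX_1\|^2\le2\big(E\|(A_1-\bar A)X_1\|^2+\Omega\big)\le10\,\Omega .$$
Apply Lemma 2 given the sample, and take expectations. The Cauchy–Schwarz inequality gives
$$\kappa\Omega/2\le\sqrt{\Delta_n}\,(\sqrt{10\kappa}+1)\sqrt\Omega .$$
As $\kappa\ge1/4$, it follows that $\Delta_n\ge\Omega/484\ge\psi(1/n)/2000$. This proves (b). Part (c) follows from (a), (b) and Lemma 1(a). ∎

### 4.4. Proofs of the remaining results

*Proof of Proposition 1.* Note that $(R-1)^2\le\min\{|R^2-1|,(R^2-1)^2\}$.

(a) One has
$$R^2=1-\frac1n+2\sum_{i<l}c_ic_l\Big(1_{\{J_i=J_l\}}-\frac1n\Big),$$
and the summands are centred and uncorrelated. So $E(R^2-1)^2\le n^{-2}+2/n\le3/n$. Expanding the fourth power gives $Ew_k^4\le n^{-1}\sum_ic_i^4+3n^{-2}$.

(b) Here $R^2=n^{-1}\sum_i\zeta_i^2-\bar\zeta^2\to1$ in $L_1$, and $\max_i|\zeta_i|/\sqrt n\to0$ in probability. Hence $\tau\to0$. Both $E(R^2-1)^2$ and $E\sum_iw_i^4$ are at most $CE\zeta_1^4/n$.

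(c) Write $D_i=\zeta_i/(n\bar\zeta)$ with i.i.d. standard exponential $\zeta_i$. Then $\bar\zeta w$ is a vector of wild weights, and $\bar\zeta$ has mean $1$ and is independent of $w$. By Jensen's inequality, $E(R-1)^2$ and $E\sum_iw_i^4$ do not exceed their wild counterparts.

(d) The weights are $\sqrt{n/(h(n-h))}\,(h/n-1_{\{i\text{ deleted}\}})$. Hence $\sum_iw_i^4\le\max_iw_i^2\le1/\min(h,n-h)$. ∎

*Proof of Corollary 1.* By monotone convergence, $n\psi(1/n)\uparrow\Gamma$. Theorem 1 then gives (b), and it gives (a) when $\Gamma=\infty$.

Suppose that $\Gamma<\infty$, so that every score has a fourth moment. It remains to show that $\liminf n\Delta_n>0$. Since the centred element $X$ is not uniform on two points, $X\otimes X$ is not almost surely constant. Hence $\langle X,e\rangle^2$ has finite positive variance for some unit vector $e$ in the span of at most two eigenvectors.

Let $\hat s^2=\langle e,\hat\Sigma e\rangle$ and $s^2=\langle e,\Sigma e\rangle$. By (11),
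$$\Delta_n\ge E(\sqrt\kappa\,\hat s-s)^2\ge\kappa\operatorname{Var}\hat s .$$
Here $\kappa\to1$, and $\sqrt n(\hat s-s)$ has a nondegenerate normal limit. Variance is lower semicontinuous under weak convergence, so the claim follows. ∎

*Proof of Theorem 2(a).* Complete a finite list of eigenvalues by zeros. Put $t_r=r\lambda_r+\sum_{k>r}\lambda_k$, and note that
$$\frac1n\sum_{r\le n}t_r+\sum_{j>n}\lambda_j\le2\rho_n .$$
Under the kurtosis bound, $E[\xi_j^2Q_j(X)]\le K\sum_k\min(\lambda_j,\lambda_k)=Kt_j$. Use this for $j\le n$, and bound the other terms of (1) by $\lambda_j$. Since $K\ge1$, this gives $\psi(1/n)\le2K\rho_n$.

For the lower bound, consider the random set $J=\{j:Q_j(X)<\min(j,n)/8\}$. If $j$ is its first element with $j\ge r$, then
$$\sum_{k\in J,\,k\ge r}\xi_k^2\le2\lambda_jQ_j(X)\le j\lambda_j/4\le t_r/4 .$$
If there is no such element, the sum is zero. Averaging over $r=1,\dots,n$ gives $\sum_{k\in J}\xi_k^2\min(1,k/n)\le\rho_n/2$. Therefore
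$$\psi(1/n)\ge\frac18\,E\sum_{j\notin J}\xi_j^2\min(1,j/n)\ge\frac{\rho_n}{16}.\qquad∎$$

*Proof of Theorem 2(b).* The upper bound follows from (a) and Theorem 1(c). The lower bound uses Assouad's method (Tsybakov, 2009, Chapter 2).

There is a universal $C_0\ge3$ such that at least three quarters of the symmetric $n\times n$ sign matrices have operator norm at most $C_0\sqrt n$ (Vershynin, 2018, Section 4.4). Call these matrices admissible. Let $\Theta$ be block diagonal with $N$ admissible blocks, and put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{Nn}),\qquad\delta=\frac1{2C_0\sqrt n},\qquad\Sigma_\Theta=\tfrac12\Lambda^{1/2}(I+\delta\Theta)\Lambda^{1/2}.$$
Then $I+\delta\Theta\succeq I/2$ and $\Sigma_\Theta\preceq\Lambda$. The law $\gamma_\Theta=N(0,\Sigma_\Theta)$ belongs to $\mathcal P$, and under it $\mathcal L(S_n)=\gamma_\Theta$.

Lemma 2, with $U_{jk}=(\Sigma_\Theta-\Sigma_{\Theta'})_{jk}/(\lambda_j+\lambda_k)$, gives
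$$d_2^2(\gamma_\Theta,\gamma_{\Theta'})\ge\frac12\sum_{j,k}\frac{(\Sigma_\Theta-\Sigma_{\Theta'})_{jk}^2}{\lambda_j+\lambda_k}\ge\frac{\delta^2}4\sum_{k\le j}\lambda_j1_{\{\Theta_{jk}\ne\Theta'_{jk}\}}. \tag{12}$$

Suppose that $\Theta$ and $\Theta'$ differ only in one entry and its mirror image. The symmetrized Kullback divergence between $N(0,M_1)$ and $N(0,M_2)$ is $\frac12\operatorname{tr}[M_1^{-1}(M_1-M_2)M_2^{-1}(M_1-M_2)]$. Hence the divergence between the two laws of the sample is at most $2n\delta^2\|\Theta-\Theta'\|_{HS}^2\le16n\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any given entry, at least half of the admissible matrices remain admissible when that entry and its mirror image are flipped. Under the uniform prior on $\Theta$, every estimator of an entry within a block therefore errs with probability at least $1/8$.

Let $\hat\Theta$ minimize $d_2(\hat\mu,\gamma_{\hat\Theta})$, so that $d_2(\gamma_{\hat\Theta},\gamma_\Theta)\le2d_2(\hat\mu,\gamma_\Theta)$. Applying (12) and letting $N\to\infty$,
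$$\sup_{\mathcal P}E\,d_2^2(\hat\mu,\mathcal L(S_n))\ge\frac1C\cdot\frac1n\sum_{r\ge0}\sum_{i=1}^ni\,\lambda_{rn+i}.$$
The factor after $1/C$ is at least $n^{-1}\sum_{i\le n}i\lambda_i$. It is also at least $\frac n2\sum_{r\ge1}\lambda_{rn}\ge\frac12\sum_{j>n}\lambda_j$. Hence it is at least $\rho_n/3$. ∎

*Proof of Corollary 2.* Suppose first that $\tau\to0$, so that $\kappa=ER^2\to1$. Let $P$ be the law of $X$. Let $P_n,P_n'$ be the empirical laws of the sample and of an independent copy of it.

Bootstrap laws do not depend on the order of the observations. Match the two samples optimally and use the same weights for both. By (11), applied to the differences, the two bootstrap laws are within $\sqrt{2\kappa}\,d_2(P_n,P_n')$ of each other. Averaging over the copy gives
$$d_2(\mathcal L^*(S_n^*),\gamma)\le E\,d_2(\mathcal L^*(S_n^*),\gamma)+\sqrt{2\kappa}\,\big[d_2(P_n,P)+E\,d_2(P_n,P)\big].$$
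The first term tends to zero by Theorem 1(a). Moreover, $d_2(P_n,P)\to0$ almost surely (Bickel and Freedman, 1981, Lemma 8.4), and also in mean because it is bounded in $L_2$. This proves almost sure convergence in $d_2$.

Under (i), the exchangeable weights $w1_{\{R\le2\}}$ satisfy $\tau\to0$. Using them changes the bootstrap law by at most $\Pr(R>2)\to0$ in total variation. Thus (ii) holds.

Conversely, (ii) implies that $\sum_iw_iX_i\to N(0,1)$ unconditionally for every standardized real $X$. For normal $X$, this says that $Ee^{-tR^2}\to e^{-t}$ for all $t>0$, so $R\to1$ in probability. For Rademacher $X$, write $w=R\alpha$ as before. Then $\sum_i\alpha_iX_i\to N(0,1)$, and these sums are uniformly subgaussian. Their fourth moments $3-2E\sum_i\alpha_i^4$ must therefore tend to $3$. Hence $\max_i|w_i|\to0$ in probability. ∎

### 4.5. The case of $L_2$ spaces

In $L_2[0,1]$, the $\xi_j$ are the Karhunen–Loève coefficients of the observed curve. Consider the naive bootstrap. For Brownian motion, $\lambda_j\asymp j^{-2}$ and the scores are normal. Corollary 1 and Theorem 2 give $\Delta_n\asymp(\log n)/n$.

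Now keep the Brownian eigenvalues and eigenfunctions, and let $X=\pm\sqrt v\,e_j$, each sign with probability $\lambda_j/(2v)$. These curves are uniformly bounded and have the covariance of Brownian motion. However, (1) gives $\psi(t)=\sum_j\min(\lambda_j,tv/2)$, so $\Delta_n\asymp n^{-1/2}$. Thus the covariance operator does not determine the rate, even when the norm has moments of all orders.

## 5. Concluding remarks

For i.i.d. observations with a finite second moment and exchangeable weights with $\tau=O(1/n)$, the mean squared Mallows error of the bootstrap has the order of $\psi(1/n)$, up to the term $v/n$. No exchangeable scheme independent of the data can improve on this order by more than that term.

When $\tau$ is much larger than $1/n$, as with small resample sizes, both bounds remain valid but need not match. The lower bounds concern the whole law, so a particular functional, such as the norm, may be approximated faster. The constants have not been optimized.

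## References

Bickel, P.J., Freedman, D.A., 1981. Some asymptotic theory for the bootstrap. Ann. Statist. 9, 1196–1217.

Bonis, T., 2020. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields 178, 827–860.

Bonis, T., 2024. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.

Chakraborty, N., Das, S., 2026. Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

Fang, X., Su, Z.-Y., Wang, J., Wang, X., 2026. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Freedman, D.A., 1981. Bootstrapping regression models. Ann. Statist. 9, 1218–1228.

Gelbrich, M., 1990. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. Math. Nachr. 147, 185–203.

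Giné, E., Zinn, J., 1990. Bootstrapping general empirical measures. Ann. Probab. 18, 851–869.

González-Rodríguez, G., Colubi, A., 2017. On the consistency of bootstrap methods in separable Hilbert spaces. Econometrics and Statistics 1, 118–127.

Janssen, A., Pauls, T., 2003. How do bootstrap and permutation tests work? Ann. Statist. 31, 768–806.

Ledoux, M., Nourdin, I., Peccati, G., 2015. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. 25, 256–306.

Mason, D.M., Newton, M.A., 1992. A rank statistics approach to the consistency of a general bootstrap. Ann. Statist. 20, 1611–1624.

Naumov, A., Samsonov, S., Spokoiny, V., Ulyanov, V., 2026. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Otto, F., Villani, C., 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 361–400.

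Præstgaard, J., Wellner, J.A., 1993. Exchangeably weighted bootstraps of the general empirical process. Ann. Probab. 21, 2053–2086.

Rio, E., 2009. Upper bounds for minimal distances in the central limit theorem. Ann. Inst. Henri Poincaré Probab. Stat. 45, 802–817.

Ruan, Y., 2026. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Samworth, R., Johnson, O., 2004. Convergence of the empirical process in Mallows distance, with an application to bootstrap performance. arXiv:math/0406603.

Stein, C., 1986. Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.

Villani, C., 2003. Topics in Optimal Transportation. American Mathematical Society, Providence.

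Zhai, A., 2018. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields 170, 821–845.

Zhilova, M., 2020. Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. Ann. Statist. 48, 1922–1939.
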